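# Three Participants Can Leave $2^{\Theta(K^2)}$ Equivalent Networks in Gaussian Granger Mediation Analysis with Instantaneous Feedback

Claude

*Autonomous unpublished manuscript*

SUMMARY: Granger mediation analysis corrects for unmeasured confounding between two brain regions by assuming that participants share an error correlation. We ask how far this device extends when $K$ regions may influence one another within a scan. Our model is Gaussian, with path coefficients and error correlations common to all participants. Three participants supply as many equations as unknowns, and for $K=2$ they generically determine the network up to relabeling. We prove that for $K\ge3$ the largest number of observationally equivalent networks occurring on a parameter set of positive measure lies between $2^{(K/84)^2}$ and $9^{K^2}$. For $K\ge42$ we construct an open set of parameters on which order $K^2$ path coefficients can be given every pattern of signs without changing the distribution of the data. Each of these networks is locally identified, and its feedback and confounding are arbitrarily weak. Every sign pattern persists as a local maximum of the likelihood for any number of participants whose covariance matrices form three suitable clusters. On another open set, three participants determine the network. The coefficients in the construction are very small, but an explicit three-region example has five equivalent networks with coefficients $0$ and $\pm1/4$.

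## 1. Introduction

A mediation model splits the effect of a treatment into the parts carried by different pathways (Baron and Kenny, 1986). Randomizing the treatment does not identify this split, because the mediator and the outcome may have unmeasured common causes. In linear models such causes appear as a correlation between the errors, which is usually treated as a sensitivity parameter (Imai et al., 2010).

Zhao and Luo (2017), building on Zhao and Luo (2014), proposed to estimate this correlation from functional magnetic resonance imaging (fMRI) time series. Their Granger mediation analysis (GMA) has one mediator region, one outcome region and autoregressive errors. The correlation cannot be learned from one participant (their Theorem 1). When it is shared by all participants, they give conditions under which a pooled criterion has an asymptotically unique maximizer (their Theorem 3). Their data show lagged feedback from the outcome to the mediator, with scans two seconds apart. Their model excludes feedback within a scan, so it is natural to ask whether a shared correlation still identifies the pathways when such feedback, and more regions, are allowed.

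Earlier work suggests that it might. Changes in variance identify simultaneous equations with uncorrelated errors (Rigobon, 2003). Klein and Vella (2010) and Weber (2010) use a constant error correlation for the same purpose. When unknown additive shifts act on the errors, three environments generically identify a confounded cyclic network of any size (Rothenhäusler et al., 2015). The familiar ambiguities of cyclic models are also limited. A single directed cycle with independent Gaussian errors has at most two equivalent parameter values (Drton et al., 2011), and models with independent non-Gaussian errors are determined up to a permutation of the equations (Lacerda et al., 2008).

The closest work is in psychometrics. A shared correlation matrix gives the covariance structure known as PARAFAC2 (Harshman, 1972), here with positive weights. Harshman and Lundy (1996) proved uniqueness from sufficiently many covariance matrices, and simulations by Kiers et al. (1999) point to uniqueness from four. For two components, ten Berge and Kiers (1996) showed that three matrices leave an ambiguity which nonnegative weights remove. To our knowledge, the size of the ambiguity left by three matrices has not been determined for general $K$. Bézout's theorem gives upper bounds in problems of this kind (Bacchiocchi and Kitagawa, 2020), but it counts complex solutions and ignores positivity.

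We show that the Bézout bound has the right order in the exponent. On an open set of parameters, three participants leave $2^{\Omega(K^2)}$ equivalent networks, all real and stable, with positive error scales. Combining independent small examples would give only $2^{O(K)}$. Our construction instead places a free sign on each of order $K^2$ overlapping triangles of regions. It separates the triangles with the weights that Strassen (1987) used to degenerate matrix multiplication into independent scalar products.

Section 2 presents the model and the results. Section 3 works through a three-region example, and Section 4 discusses limitations. All proofs are in Section A of the supplement.

## 2. Model

### 2.1 *A mediation model with feedback*

For participant $i=1,\ldots,N$ and scan $t=1,\ldots,T$, let $Z_{it}$ be the stimulus and $Y_{it}\in\mathbb R^K$ the activity of $K$ regions. We consider

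$$Y_{it}=Z_{it}a_i+BY_{it}+E_{it},\qquad E_{it}=\sum_{j=1}^p\Omega_{ij}^\top E_{i,t-j}+\epsilon_{it},\tag{1}$$

$$\epsilon_{it}\sim\mathcal N(0,D_i\Delta D_i).\tag{2}$$

The path matrix $B$ has zero diagonal, and $W=I-B$ is invertible. The matrix $D_i=\operatorname{diag}(d_{i1},\ldots,d_{iK})$ has positive diagonal. The positive definite correlation matrix $\Delta$ represents confounding. The effect along the pathway from the stimulus through region $k$ to region $j$ is $a_{ik}B_{jk}$.

For $K=2$ and $B_{12}=0$, these are the equations of Zhao and Luo (2017), with a mediator-to-outcome coefficient that does not vary across participants. Their correlation $\delta$ is $\Delta_{12}$, and the indirect effect is $a_{i1}B_{21}$.

### 2.2 *Assumptions and equivalent networks*

We assume throughout:

(C1) the innovations $\epsilon_{it}$ are independent over $i$ and $t$, the error processes are stable and stationary, and $T>p$;

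(C2) the stimuli are independent of the errors, and their law does not involve the parameters;

(C3) $B$ and $\Delta$ are common to all participants, while $a_i$, $\Omega_{ij}$ and $D_i$ may vary.

The condition on $\Delta$ is assumption (A6) of Zhao and Luo (2017). Given the stimuli and the previous $p$ scans, $Y_{it}$ has covariance

$$V_i=W^{-1}D_i\Delta D_iW^{-\top}.\tag{3}$$

For a positive definite $S$, let $\rho(S)$ be the vector of correlations $S_{jk}/\sqrt{S_{jj}S_{kk}}$, $j<k$. A *fit* to $(V_1,\ldots,V_N)$ is an invertible matrix $W$ with unit diagonal such that

$$\rho(WV_iW^\top)-\rho(WV_1W^\top)=0,\qquad i=2,\ldots,N.\tag{4}$$

Two fits are *relabelings* of each other if their rows agree up to order and scale. Let $\nu$ be the number of fits up to relabeling.

LEMMA 1: *A path matrix $B'$, with suitable values of the other parameters, generates the same distribution of the data if and only if $I-B'$ is a fit. The number $\nu$ depends only on $(\Delta,D_1,\ldots,D_N)$.*

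Write $\|\cdot\|$ for the largest absolute row sum. If $\|B\|<1$, the feedback is stable and each row of $I-B$ has its largest entry on the diagonal. Distinct fits of this kind are therefore never relabelings.

The next lemma records two directions in which identification does extend. Part (a) is an elementary consequence of the Cholesky decomposition, and part (b) is essentially the result of ten Berge and Kiers (1996).

LEMMA 2: *(a) If $B$ is lower triangular and $D_2D_1^{-1}$ has distinct diagonal entries, then $I-B$ is the only lower triangular fit to $(V_1,V_2)$.*

*(b) If $K=2$, $N=3$ and the three ratios $d_{i2}/d_{i1}$ are distinct, then $\nu=1$.*

### 2.3 *The number of equivalent networks*

Let $N=3$. Then (4) has $K(K-1)$ equations in $K(K-1)$ unknowns. We call a fit *regular* if the Jacobian of this system is nonsingular there. A regular fit is locally unique and varies smoothly with $V=(V_1,V_2,V_3)$. Our main result is the following construction.

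THEOREM 1: *Let $N=3$, $n\ge1$, $K\ge42n$, $r=n(n+1)/2$ and $0<\gamma<1$. There are $r$ pairs of regions $(j_1,k_1),\ldots,(j_r,k_r)$ and a nonempty open set $\mathcal U$ of triples of positive definite matrices with the following property. For every $V\in\mathcal U$ and every $s\in\{-1,1\}^r$, there is a regular fit $I-B^s$, with error correlation matrix $\Delta^s$, such that*

$$\|B^s\|<\gamma,\qquad\|\Delta^s-I\|<\gamma,\qquad\operatorname{sign}B^s_{j_lk_l}=s_l\quad(l=1,\ldots,r).$$

The proof starts from a core of $3n$ regions on which two participants have the same covariance matrix. The core then has a continuum of fits, indexed by a skew-symmetric matrix $y$. Weakly coupling the other regions to the core imposes one equation on $y$ for each pair of core regions. We choose the coupling so that these equations approximate $r$ separate copies of

$$z_1z_2=z_2z_3=z_3z_1=1,\tag{5}$$

each of which has the two solutions $\pm(1,1,1)$.

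Let $M(K)$ be the essential supremum of $\nu$ with respect to Lebesgue measure on $\theta=(B,\Delta,D_1,D_2,D_3)$. This definition discards exceptional parameters, such as those with two identical participants.

THEOREM 2: *For $N=3$ and every $K\ge3$,*

$$2^{(K/84)^2}\le M(K)\le3^{3K(K+1)/2}\le9^{K^2}.$$

*Moreover, $\nu\ge2^{(K/84)^2}$ on a nonempty open set of $(\Delta,D_1,D_2,D_3)$, whatever the true path matrix $B$.*

Thus $\log M(K)$ has exact order $K^2$, whereas $M(2)=1$ by Lemma 2. The open set in Theorem 2 cannot be enlarged to a set of full measure, because a participant with widely separated error scales removes the ambiguity.

THEOREM 3: *Let $N=3$. Fix $(\Delta,D_1,D_2)$ such that $D_2D_1^{-1}$ has distinct diagonal entries. There are a neighborhood of this point and a constant $c>0$ such that $\nu=1$ throughout the neighborhood, for every $B$ and every $D_3$ with $\max_k d_{3,k+1}/d_{3k}<c$.*

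### 2.4 *Extension to more participants*

As in Zhao and Luo (2017), condition on the first $p$ scans and leave the lag coefficients unrestricted. Let $\hat V_i$ be the residual covariance matrix from regressing $Y_{it}$ on $Z_{it}$ and $p$ lags of $(Z_{it},Y_{it})$. Up to a constant, the profile log-likelihood is

$$\ell=-\frac{T-p}{2}\sum_{i=1}^N\left\{\log\det V_i+\operatorname{tr}(V_i^{-1}\hat V_i)\right\},\tag{6}$$

where $V_i$ is given by (3).

COROLLARY 1: *Take $K$, $r$ and $\mathcal U$ as in Theorem 1.*

*(a) If $N=3$ and $(\hat V_1,\hat V_2,\hat V_3)\in\mathcal U$, then (6) has a global maximizer with each of the $2^r$ sign patterns.*

*(b) Fix $(V_1^*,V_2^*,V_3^*)\in\mathcal U$. There are neighborhoods $\mathcal V_g$ of $V_g^*$, not depending on $N$ or $T$, with the following property. If the participants split into three groups of size at least $N/5$, with $\hat V_i\in\mathcal V_g$ in group $g$, then (6) has a strict local maximizer with each of the $2^r$ sign patterns.*

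The hypothesis of (b) is an open condition on the $\hat V_i$. It therefore tolerates sampling error and small differences between the participants' true path matrices.

### 2.5 *Inference*

Longer recordings do not resolve the ambiguity. Let $\mu_i=W^{-1}a_i$ be the total response to the stimulus.

COROLLARY 2: *Take $K$, $r$ and a triple in $\mathcal U$ as in Theorem 1, and let $N$ and $T>p$ be arbitrary. Suppose that every $V_i$ is a positive multiple of a member of the triple, and that $\mu_i=(1,\ldots,1)^\top$. Consider the signs of the $r$ pathway effects $a_{ik_l}B_{j_lk_l}$. Every estimator of these signs makes at least $r/2$ errors in expectation under one of the networks $B^s$. Every confidence set for the sign vector with coverage at least $1-\alpha$ under all of them has expected size at least $(1-\alpha)2^r$.*

## 3. A Three-Region Example

Consider three regions with no instantaneous paths and no confounding. Each participant has one noisy region:

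$$V_1=\operatorname{diag}(11,2,2),\qquad V_2=\operatorname{diag}(2,11,2),\qquad V_3=\operatorname{diag}(2,2,11).$$

The identity matrix is a fit. Direct multiplication gives a second one:

$$W_*=\frac14\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix},\qquad W_*V_1W_*^\top=\frac1{16}\begin{pmatrix}180&54&54\\54&45&27\\54&27&45\end{pmatrix}.$$

All three correlations equal $3/5$, and by symmetry the same holds for $V_2$ and $V_3$. Because the $V_i$ are diagonal, $SW_*S$ is also a fit for every diagonal sign matrix $S$. Table 1 lists the resulting five networks. The same data support a zero, a negative and a positive pathway effect.

Table 1: Five equivalent networks, with total response $\mu_i=(1,1,1)^\top$.

| Fit | $B_{21}$ | $\Delta_{12}$ | Pathway effect $a_{i1}B_{21}$ |
|---|---|---|---|
| $I$ | $0$ | $0$ | $0$ |
| $W_*$ | $-1/4$ | $3/5$ | $-3/8$ |
| $SW_*S$, $S=\operatorname{diag}(1,1,-1)$ | $-1/4$ | $3/5$ | $-1/4$ |
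| $SW_*S$, $S=\operatorname{diag}(-1,1,1)$ | $1/4$ | $-3/5$ | $1/8$ |
| $SW_*S$, $S=\operatorname{diag}(1,-1,1)$ | $1/4$ | $-3/5$ | $1/4$ |

## 4. Discussion

A shared error correlation generically identifies an ordered network of any size, and a two-region network with feedback. Without either restriction, three participants can leave $2^{\Theta(K^2)}$ equivalent networks. A rank check does not reveal this, since the constructed fits are regular. A prior bound on the strength of feedback or confounding does not exclude it, since $\gamma$ is arbitrary. These results limit extensions of GMA and do not contradict the two-region analysis of Zhao and Luo (2017).

The lower bound is a worst-case statement with a poor constant. Its open set is small, as are the coefficients that change sign. We have not shown that $2^{\Omega(K^2)}$ equivalent networks can be well separated, nor determined the number for typical parameters. For more than three generic participants, Corollary 1 gives local maxima only. Known zeros in $B$, or non-Gaussian errors, may supply information that our model lacks.

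---

# Supplementary Materials

## A Theory and Proof

### A.1 Proof of Lemma 1, and two facts about regular fits

*Proof.* The distribution of the data determines each $V_i$. By (3), any equivalent path matrix therefore gives a fit.

Conversely, let $W'$ be a fit and put $G=W'W^{-1}$. Then $W'Y_{it}=Z_{it}Ga_i+GE_{it}$. The process $GE_{it}$ is a stable autoregression with coefficient matrices $G\Omega_{ij}^\top G^{-1}$. Its innovation covariance is $W'V_iW'^\top$, whose correlations do not depend on $i$. So the same data satisfy (1), (2) and (C1)–(C3) with path matrix $I-W'$. The total responses $\mu_i$ are unchanged.

Every invertible matrix can be given a unit diagonal by permuting and scaling its rows, and these operations preserve (4). Hence $\nu$ counts the invertible $G$, up to row order and scale, for which $\rho(GD_i\Delta D_iG^\top)$ does not depend on $i$. This condition does not involve $B$. □

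**Lemma A.1.** *Let $N=3$.*

*(a) Suppose $V_i=D_i^2$ and, for each $j\ne k$, the three ratios $d_{ik}/d_{ij}$ are distinct. Then $I$ is a regular fit.*

*(b) At a regular fit, the map $\theta\mapsto V$ defined by (3) has a nonsingular Jacobian.*

*Proof.* (a) Put $W=I+\Xi$ and $x_i=d_{ik}/d_{ij}$. To first order, the $(j,k)$ correlation of participant $i$ is $\Xi_{jk}x_i+\Xi_{kj}/x_i$. If it equals a constant $c$ for all $i$, then $\Xi_{jk}x^2-cx+\Xi_{kj}$ has three roots. Thus $\Xi=0$.

(b) Both $\theta$ and $V$ have dimension $3K(K+1)/2$. Consider a tangent vector with $dV=0$. Differentiating (4) and using regularity gives $dW=0$. Then $d(D_i\Delta D_i)=0$, so $dD_i=0$ and $d\Delta=0$. □

### A.2 Proof of Lemma 2

*Proof.* (a) Write $\operatorname{chol}$ for the lower triangular Cholesky factor. For any lower triangular fit $W$, with its associated $D_i$ and $\Delta$, we have $\operatorname{chol}(V_i)=W^{-1}D_i\operatorname{chol}(\Delta)$. Therefore

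$$\operatorname{chol}(V_2)\operatorname{chol}(V_1)^{-1}=W^{-1}D_2D_1^{-1}W.$$

The left side has distinct eigenvalues. Its unit lower triangular matrix of left eigenvectors is thus unique.

(b) Let $W'$ be a fit with correlation $\delta'$. Put $G=W'W^{-1}$, $\delta=\Delta_{12}$ and $\kappa_i=d_{i2}/d_{i1}$. Dividing the off-diagonal entry of $GD_i\Delta D_iG^\top$ by the square root of its determinant gives

$$\frac{\delta'}{\sqrt{1-\delta'^2}}=\frac{G_{11}G_{21}/\kappa_i+G_{12}G_{22}\kappa_i+\delta(G_{11}G_{22}+G_{12}G_{21})}{|\det G|\sqrt{1-\delta^2}}.$$

This holds for three distinct $\kappa_i$, so $G_{11}G_{21}=G_{12}G_{22}=0$. Since $G$ is invertible, it only permutes and scales rows. □

### A.3 Proof of Theorem 1

Put $m=3n$. Label $m$ core regions by pairs $(g,j)$, where the group $g\in\{0,1,2\}$ is read modulo 3 and $0\le j\le n-1$. We use three terms:

- An *edge* is a pair $\{(g,j),(g+1,k)\}$ with $j+k\le n-1$.
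- A *tight triangle* is a set $\{(0,j),(1,k),(2,l)\}$ with $j+k+l=n-1$.
- A *marked pair* is an edge $(u,v)$ with $u$ in group 0 and $v$ in group 1.

There are $r$ tight triangles, and every edge lies in exactly one. Each tight triangle contains one marked pair. The marked pairs will be the pairs in the theorem.

Let $\mathbb A$ be the space of real skew-symmetric $m\times m$ matrices. For a symmetric $G$, let $\operatorname{off}(G)$ be the vector of its entries above the diagonal. Call a map from an open subset of $\mathbb A$ to $\mathbb R^{m(m-1)/2}$ *sign-complete* if, for every $s\in\{-1,1\}^r$, it has a nonsingular zero whose marked entries have signs $s$.

A nonsingular zero survives every sufficiently small $C^1$ perturbation, remains nonsingular, and moves arbitrarily little. Sign-completeness is therefore preserved by perturbations that are $C^1$-small near $2^r$ selected zeros. We use this fact repeatedly. Each constant below is fixed before the next is chosen.

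#### A.3.1 *A sign-complete quadratic system*

**Lemma A.2.** *There are distinct real numbers $\sigma_u$, polynomials $p_u$ of degree at most 5, and a symmetric matrix $H$ such that the map $f_0$ with components*

$$f_0(y)_{uv}=(y^2)_{uv}+\{p_v(\sigma_u)-p_u(\sigma_v)\}y_{uv}+H_{uv}\tag{A.1}$$

*is sign-complete. Moreover, $\sigma_u<\sigma_v$ for every marked pair $(u,v)$.*

*Proof.* *Step 1: separating the triangles.* We use the quadratic weights of Strassen (1987). Producing real roots by deforming a binomial system is also a known idea; see Sturmfels (1994).

Write $\bar j=j-(n-1)/3$ and $w(j,k)=(\bar j^2+\bar k^2)/2+2\bar j\bar k$. Then

$$w(j,k)+w(k,l)+w(l,j)=(j+k+l-n+1)^2.$$

Let $\tau>0$. For an edge with $u=(g,j)$ and $v=(g+1,k)$, put $H_{uv}=H_{vu}=-\tau^{-w(j,k)}$. Set all other entries of $H$ to zero. Consider the system

$$(y^2)_{uv}+H_{uv}=0\ \text{ on edges},\qquad y_{uv}=0\ \text{ on all other pairs}.\tag{A.2}$$

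Impose the second set of equations, and on edges substitute $y_{uv}=\tau^{w(j,k)}z_{uv}$. By skew-symmetry, $y_{ux}y_{xv}=y_{vx}y_{xu}$. After multiplication by $\tau^{w(j,k)}$, the edge equation becomes

$$\sum_x\tau^{(j+k+l-n+1)^2}z_{vx}z_{xu}=1,$$

where the sum runs over the $x=(g+2,l)$ joined by edges to both $u$ and $v$.

As $\tau\to0$, only the tight triangle remains. The limit consists of $r$ separate copies of (5). The solutions $\pm(1,1,1)$ of (5) have Jacobian determinant of absolute value 2. Hence (A.2) is sign-complete for small $\tau$; its full Jacobian is nonsingular because it is block triangular. Fix such a $\tau$.

*Step 2: forcing the other entries toward zero.* For $L>1$, define a skew-symmetric array $\omega$ by

$$\omega_{(g,j),(g+1,k)}=L^{j+k-n+1/2},\qquad\omega_{(g,j),(g,k)}=L^j-L^k.$$

As $L\to\infty$, $\omega_{uv}\to0$ on edges and $|\omega_{uv}|\to\infty$ on all other pairs $u\ne v$. Consider

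$$(y^2)_{uv}+\omega_{uv}y_{uv}+H_{uv}=0.\tag{A.3}$$

Divide each equation that does not belong to an edge by $\omega_{uv}$. The coefficients then converge to those of (A.2). Fix $L$ so large that (A.3) is sign-complete.

*Step 3: representing $\omega$ by polynomials.* By Hermite interpolation, there are polynomials $q_0,q_1,q_2$ of degree at most 5 with $q_g(h)=0$ and $q_g'(h)=1\{g=h\}$ for $h=0,1,2$. For $\zeta>0$, set

$$\sigma_{(g,j)}=g+\zeta L^j,\qquad p_{(g,j)}=\zeta^{-1}\left(q_g+L^{j-n+1/2}q_{g-1}\right).$$

As $\zeta\to0$, $\zeta^{-1}q_h(\sigma_{(g,j)})\to1\{h=g\}L^j$. It follows that $p_v(\sigma_u)-p_u(\sigma_v)\to\omega_{uv}$ for all $u,v$. For small $\zeta$, the map (A.1) is therefore sign-complete, and the $\sigma_u$ are distinct and ordered as claimed. □

We next write $f_0$ in a form that the model can reproduce. Let $\sigma=\operatorname{diag}(\sigma_u)$, and define

$$\Psi_{\alpha,\beta}(A,\Theta;G)=(I-\alpha A-\beta\Theta)^{-1}G(I-\alpha A-\beta\Theta)^{-\top}.$$

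Let $\Psi^{[j,k]}$ be the Taylor coefficient of $\alpha^j\beta^k$ at the origin. Let $\mathcal I=(\{0,1\}\times\{0,\ldots,5\})\cup\{(2,0)\}$, a set with 13 elements.

**Lemma A.3.** *There are symmetric matrices $G^{jk}$ such that, for all $y\in\mathbb A$,*

$$f_0(y)=\operatorname{off}\sum_{(j,k)\in\mathcal I}\Psi^{[j,k]}(y,\sigma;G^{jk}).$$

*Proof.* Take $G^{00}=H$ and $G^{20}=I$. These contribute $H$ and $y^2+yy^\top+(y^\top)^2=y^2$.

For diagonal $G$, the $(u,v)$ entry of the coefficient of $\alpha$ in $\Psi_{\alpha,\beta}(y,\sigma;G)$ is

$$\frac{y_{uv}}{(1-\beta\sigma_u)(1-\beta\sigma_v)}\left(\frac{G_{vv}}{1-\beta\sigma_v}-\frac{G_{uu}}{1-\beta\sigma_u}\right).$$

Let $h_k(x,x')$ be the coefficient of $\beta^k$ in $(1-\beta x)^{-1}(1-\beta x')^{-2}$. Then

$$\Psi^{[1,k]}(y,\sigma;G)_{uv}=y_{uv}\{G_{vv}h_k(\sigma_u,\sigma_v)-G_{uu}h_k(\sigma_v,\sigma_u)\}.$$

The polynomial $h_k(\cdot,x')$ is monic of degree $k$. We can thus choose diagonal $G^{1k}$ with $p_v(x)=\sum_{k=0}^5G^{1k}_{vv}h_k(x,\sigma_v)$ for every $v$. Set the remaining matrices to zero. □

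#### A.3.2 *The core regions*

Fix an open ball $\mathcal B\subset\mathbb A$ containing the selected zeros of $f_0$. For small $\varepsilon>0$ and $y$ in the closure of $\mathcal B$, define

$$S=(I+\varepsilon^2\sigma)^2,\qquad X(y)=(I+\varepsilon^2\sigma)\exp(\varepsilon^3y).$$

Since $y$ is skew-symmetric, $XX^\top=S$. The core will have covariance matrices $S_1=S_2=I$ and $S_3=S$.

The matrix $(X-I)/\varepsilon^2=\sigma+\varepsilon y+O(\varepsilon^3)$ is analytic in $(\varepsilon,y)$, including at $\varepsilon=0$. The $\sigma_u$ are distinct, so $X$ has simple positive eigenvalues for small $\varepsilon$. Its matrix $U(y)$ of left eigenvectors, taken near $I$ with unit diagonal, is analytic in $(\varepsilon,y)$. The first-order eigenvector equation gives

$$\varepsilon^{-1}U(y)_{uv}\longrightarrow\frac{y_{uv}}{\sigma_u-\sigma_v}\qquad(u\ne v)\tag{A.4}$$

in $C^1(\mathcal B)$ as $\varepsilon\to0$.

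Write $UX=\Lambda U$, with $\Lambda$ positive diagonal. Then $USU^\top=\Lambda UU^\top\Lambda$. Every $U(y)$ is therefore a zero of

$$\chi(U)=\varepsilon^{-2}\{\rho(USU^\top)-\rho(UU^\top)\}.$$

The map $\chi$ also extends analytically to $\varepsilon=0$. There, its derivative at $U=I$ in a zero-diagonal direction $\Xi$ has components $(\sigma_v-\sigma_u)(\Xi_{uv}-\Xi_{vu})$. This derivative is invertible on skew-symmetric directions. The limit in (A.4), on the other hand, maps $\mathbb A$ isomorphically onto the symmetric zero-diagonal matrices. For small $\varepsilon$ and all $y\in\mathcal B$, we conclude:

(i) $(y,x)\mapsto U(y)+x$, with $x\in\mathbb A$, gives local coordinates near $x=0$ on the unit-diagonal matrices;

(ii) the derivative of $\chi(U(y)+x)$ in $x$ is invertible at $x=0$.

Now put

$$A(y)=\varepsilon^{-3}\{X(y)-(S+I)/2\},\qquad\Theta=(S-I)/(2\varepsilon^2).$$

These are analytic in $(\varepsilon,y)$, with $A(y)=y+O(\varepsilon)$ and $\Theta=\sigma+O(\varepsilon^2)$. For symmetric $G$, let $P_y(G)$ be the derivative of $\rho$ at $U(y)U(y)^\top$ in the direction $U(y)GU(y)^\top$. At $\varepsilon=0$ we have $P_y=\operatorname{off}$. By Lemma A.3,

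$$f_1(y)=P_y\Big(\sum_{(j,k)\in\mathcal I}\Psi^{[j,k]}(A(y),\Theta;G^{jk})\Big)$$

converges to $f_0$ in $C^1(\mathcal B)$.

Fix $\varepsilon$ so small that (i) and (ii) hold, $f_1$ is sign-complete, and at each selected zero $y^s$ of $f_1$:

(iii) $U(y^s)$ and the correlation matrix of $U(y^s)U(y^s)^\top$ are at distance less than $\gamma$ from $I$, and the marked entries of $-U(y^s)$ have signs $s$.

The sign condition follows from (A.4), since $\sigma_u<\sigma_v$ on marked pairs. Property (iii) is open, so it survives the remaining perturbations.

#### A.3.3 *The auxiliary regions*

There are $h=K-m\ge13m$ further regions. For $c=(c_1,c_2)$ near the origin, the matrix

$$R_c(y)=\{I-(c_1+c_2)X(y)+c_1c_2S\}^{-1}$$

exists on the closure of $\mathcal B$. We use only such $c$.

**Lemma A.4.** *There are vectors $b_l\in\mathbb R^m$ and pairs $c_l=(c_{1l},c_{2l})$ of distinct positive numbers, $l=1,\ldots,h$, such that*

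$$f_2(y)=P_y\Big(\sum_{l=1}^h(c_{2l}^2-c_{1l}^2)\,R_{c_l}(y)\,b_lb_l^\top R_{c_l}(y)^\top\Big)\tag{A.5}$$

*is arbitrarily close to $f_1$ in $C^1(\mathcal B)$. They can be chosen so that $c_{1l}/c_{1l'}$, $c_{2l}/c_{2l'}$ and $1$ are distinct whenever $l\ne l'$.*

*Proof.* Put $e_1=c_1+c_2$ and $e_2=c_1c_2$. Since $X=I+\varepsilon^2\Theta+\varepsilon^3A$ and $S=I+2\varepsilon^2\Theta$,

$$I-e_1X+e_2S=(1-e_1+e_2)(I-\alpha A-\beta\Theta),\qquad(\alpha,\beta)=\frac{(\varepsilon^3e_1,\ \varepsilon^2(e_1-2e_2))}{1-e_1+e_2}.$$

The map $(e_1,e_2)\mapsto(\alpha,\beta)$ is a local diffeomorphism at the origin. Small pairs $0<c_1<c_2$ therefore give an open set $\mathcal O$ of values $(\alpha,\beta)$ whose closure contains the origin. On $\mathcal O$, $\Psi_{\alpha,\beta}(A,\Theta;G)$ equals $R_cGR_c^\top$ times a constant that does not depend on $y$.

Take $z\in\mathcal O$. For a small step $\lambda$, the 13 nodes $z+\lambda(j,k)$, $(j,k)\in\mathcal I$, lie in $\mathcal O$. The forward divided difference of any order $(j,k)\in\mathcal I$ uses only these nodes. As $\lambda\to0$, it converges to the corresponding Taylor coefficient of $\Psi$ at $z$. As $z\to0$, that coefficient converges to $\Psi^{[j,k]}$. Both limits hold in $C^1(\mathcal B)$, by joint analyticity in $(\alpha,\beta,y)$.

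Because $\Psi$ is linear in $G$, it follows that $f_1$ is a $C^1$ limit of maps $P_y(\sum_cR_cG_cR_c^\top)$ with 13 terms and symmetric $G_c$. By the spectral theorem, each $G_c$ is a sum of $m$ terms $\pm bb^\top$. Exchanging $c_1$ and $c_2$ leaves $R_c$ unchanged and reverses the sign of $c_2^2-c_1^2$. After rescaling $b$, each term thus has the form in (A.5).

This uses $13m$ terms. Take $b_l=0$ for the others. A final small perturbation of the $c_l$ gives the condition on ratios. □

Fix these quantities so that $f_2$ is sign-complete and (iii) holds at its selected zeros, which we again denote by $y^s$.

#### A.3.4 *Coupling the two blocks*

Let $C_i=\operatorname{diag}(c_{i1},\ldots,c_{ih})$ for $i=1,2$, let $C_3=I$, and let $\Gamma=(b_1,\ldots,b_h)$. For small $\eta$, the matrices

$$V_1=\begin{pmatrix}I&0\\0&C_1^2\end{pmatrix},\qquad V_2=\begin{pmatrix}I&0\\0&C_2^2\end{pmatrix},\qquad V_3=\begin{pmatrix}S&\eta\Gamma\\\eta\Gamma^\top&I\end{pmatrix}\tag{A.6}$$

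are positive definite. By (i), we may use local coordinates

$$W=\begin{pmatrix}U&UJ\\J'^\top&U'\end{pmatrix},\qquad U=U(y)+x,$$

where $J$ and $J'$ are $m\times h$ matrices and $U'$ has unit diagonal. Split (4) into four sets of equations:

- (E1) pairs of core regions, for $i=3$;
- (E2) pairs of one core and one auxiliary region, for $i=2,3$;
- (E3) pairs of auxiliary regions, for $i=2,3$;
- (E4) pairs of core regions, for $i=2$.

At $\eta=0$, the core, cross and auxiliary blocks of $WV_iW^\top$ are

$$U(S_i+JC_i^2J^\top)U^\top,\qquad U(S_iJ'+JC_i^2U'^\top),\qquad J'^\top S_iJ'+U'C_i^2U'^\top.$$

Hence $(x,J,J',U')=(0,0,0,I)$ solves all four sets for every $y$. At this point, the Jacobian of (E1)–(E3) with respect to $x$, $(J,J')$ and $U'$ is block diagonal. The first block is invertible by (ii), and the third by Lemma A.1(a).

For the second block, linearize in $(J,J',\eta)$, and write $J_l$ and $J'_l$ for the $l$th columns. Let $F$ be the diagonal matrix of Euclidean row lengths of $U$. The standard deviations of the core are given by $F$ for participants 1 and 2, and by $\Lambda F$ for participant 3. Using $\Lambda^{-1}U=UX^{-1}$, the correlations between the core and auxiliary region $l$ are, to first order,

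$$F^{-1}U\,\frac{J'_l+c_{il}^2J_l}{c_{il}}\quad(i=1,2),\qquad F^{-1}UX^{-1}(SJ'_l+J_l+\eta b_l)\quad(i=3).$$

The first two vectors agree exactly when $J'_l=c_{1l}c_{2l}J_l$. Their common value is then $(c_{1l}+c_{2l})F^{-1}UJ_l$. The third agrees with them exactly when

$$\{I-(c_{1l}+c_{2l})X+c_{1l}c_{2l}S\}J_l=-\eta b_l.$$

The matrix in braces is $R_{c_l}^{-1}$, so the second block is invertible too.

The analytic implicit function theorem now solves (E1)–(E3) for $(x,J,J',U')$ as a function of $(y,\eta)$ near each $(y^s,0)$. The solution satisfies

$$x=O(\eta),\qquad J_l=-\eta R_{c_l}(y)b_l+O(\eta^2).$$

Substituting it into (E4), the left side becomes

$$\rho\{U(I+JC_2^2J^\top)U^\top\}-\rho\{U(I+JC_1^2J^\top)U^\top\}=\eta^2f_2(y)+O(\eta^3).$$

This expression is analytic in $(y,\eta)$. After division by $\eta^2$, it therefore converges to $f_2$ in $C^1$ near $y^s$. For small $\eta\ne0$, it has a nonsingular zero near each $y^s$.

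Each such zero gives a fit $W^s$. The Jacobian of the reduced equation is the Schur complement of the invertible (E1)–(E3) block in the Jacobian of (4), so $W^s$ is regular. As $\eta\to0$, $W^s$ tends to $\operatorname{diag}(U(y^s),I)$. By (iii), $B^s=I-W^s$ and $\Delta^s$ have the required sizes and signs for small $\eta$.

Fix such an $\eta$. By the implicit function theorem, all $2^r$ regular fits persist, with the same strict inequalities, on a neighborhood $\mathcal U$ of (A.6) in the space of all positive definite triples. □

### A.4 Proof of Theorem 2

*Proof.* *Upper bound.* Put $d=3K(K+1)/2$. The Jacobian determinant of $\theta\mapsto V$ is a rational function, and it is not identically zero by Lemma A.1. The map is thus a local diffeomorphism almost everywhere, so preimages of null sets are null. By Sard's theorem, $V(\theta)$ is a regular value for almost every $\theta$.

For such a $V$, every fit gives a nonsingular solution of

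$$(I-B)V_i(I-B)^\top=D_i\Delta D_i,\qquad i=1,2,3.$$

These are $d$ equations of degree at most 3 in $d$ unknowns. Bézout's theorem bounds the number of isolated complex solutions of a square polynomial system by the product of the degrees. Hence $\nu\le3^d$. For $K\ge3$ we have $d\le2K^2$.

*Lower bound for $K\ge42$.* Apply Theorem 1 with $n=\lfloor K/42\rfloor$. The preimage of $\mathcal U$ is a nonempty open set of parameters on which $\nu\ge2^r$. Also $r\ge(n+1)^2/4\ge(K/84)^2$.

*Lower bound for $3\le K<42$.* It suffices to obtain $\nu\ge2$. Add $K-3$ independent regions to the example of Section 3, with variances satisfying the condition of Lemma A.1(a). Then $I$ is a regular fit, and $\operatorname{diag}(W_*,I)$ is another fit. Parameters near those of the second fit give nearby triples $V$, and these also have a fit near $I$. The two fits are not relabelings, so $\nu\ge2$ on an open set.

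In both cases, project the open set onto $(\Delta,D_1,D_2,D_3)$. Lemma 1 then gives the last assertion. □

### A.5 Proof of Theorem 3

*Proof.* By Lemma 1 and a rescaling of the regions, we may take $B=0$ and $D_1=I$. The rescaling changes the ratios $d_{3,k+1}/d_{3k}$ by locally bounded factors.

Suppose the theorem fails. Then there is a sequence along which $(\Delta,D_2)$ tends to the given point, all these ratios tend to zero, and some fit $W$ is not a relabeling of $I$. We omit the sequence index, and in limiting equations $\Delta$ and $D_2$ denote their limits.

By (4), there are positive diagonal matrices $F_i$ with $WV_iW^\top=F_iW\Delta W^\top F_i$. The matrices $X=W^{-1}F_2W$ and $X'=W^{-1}F_3W$ commute and have positive eigenvalues. With $Q=D_3^{-1}X'$, we obtain

$$X\Delta X^\top=D_2\Delta D_2,\qquad Q\Delta Q^\top=\Delta,\qquad D_3^{-1}XD_3=QXQ^{-1}.\tag{A.7}$$

The first two equations bound $X$, $Q$ and their inverses. Pass to a subsequence with limits $X_\infty$ and $Q_\infty$.

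The $(j,k)$ entry of $D_3^{-1}XD_3$ is $X_{jk}d_{3k}/d_{3j}$, and it stays bounded. Hence $X_\infty$ is upper triangular. Its eigenvalues are positive, so uniqueness of the upper triangular Cholesky factor gives $X_\infty=D_2$.

The same entries tend to zero for $j<k$. Thus $Q_\infty D_2Q_\infty^{-1}$ is lower triangular with diagonal $D_2$. Its eigenvalues are distinct, so its eigenvector matrix $Q_\infty$ is lower triangular.

The sum of the principal $k\times k$ minors of $X'=D_3Q$ is positive. After division by $d_{31}\cdots d_{3k}$, it tends to the leading $k\times k$ minor of $Q_\infty$. The invertible triangular matrix $Q_\infty$ therefore has positive diagonal. Uniqueness of the lower triangular Cholesky factor gives $Q_\infty=I$.

Let $e=\|X-D_2\|+\|Q-I\|$, which tends to zero. If $e=0$, the rows of $W$ are left eigenvectors of $D_2$, and $W$ is a relabeling of $I$. So $e>0$, and along a further subsequence $(X-D_2,\,Q-I)/e\to(\xi,q)\ne0$. Expanding (A.7) gives

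$$\xi\Delta D_2+D_2\Delta\xi^\top=0,\qquad q\Delta+\Delta q^\top=0,\qquad e^{-1}D_3^{-1}(X-D_2)D_3\to\xi+qD_2-D_2q.$$

As before, the last relation shows that $\xi$ is upper triangular and that $\xi+qD_2-D_2q$ is lower triangular.

Write $\Delta=GG^\top$ with $G$ upper triangular. The first equation says that the triangular matrix $G^{-1}D_2^{-1}\xi G$ is skew-symmetric, so $\xi=0$. Since $D_2$ has distinct entries, $q$ is then lower triangular. The same argument with a lower triangular factor of $\Delta$ gives $q=0$, a contradiction. □

### A.6 Proof of Corollary 1

*Proof.* The function $V\mapsto\log\det V+\operatorname{tr}(V^{-1}\hat V)$ has its unique minimum at $\hat V$, with positive definite Hessian. Every fit to $(\hat V_1,\hat V_2,\hat V_3)$ attains all three minima, which proves (a).

For (b), let $x$ be the diagonal of $D_i^{-1}$. Up to terms not involving $x$, the $i$th summand in (6) is

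$$-2\sum_k\log x_k+x^\top\{\Delta^{-1}\circ(W\hat V_iW^\top)\}x,$$

where $\circ$ is the entrywise product. By the Schur product theorem, this function has a positive definite Hessian, as in Theorem 4 of Zhao and Luo (2017). It diverges at the boundary of the positive orthant and at infinity. Its minimizer is therefore unique and smooth. Let $\varphi(W,\Delta;\hat V_i)$ be the minimized summand.

Take weights $\pi_g\ge1/5$ that sum to one. By Lemma A.1(b), the weighted three-participant criterion with data $V_1^*,V_2^*,V_3^*$ has a minimum with positive definite Hessian at each regular fit. Taking a Schur complement, the same holds for $\sum_g\pi_g\varphi(W,\Delta;V_g^*)$. The Hessians are uniformly positive definite over the compact set of weights and the $2^r$ selected fits.

Now let $\pi_g$ be the group proportions. If the neighborhoods $\mathcal V_g$ are small, $N^{-1}\sum_i\varphi(W,\Delta;\hat V_i)$ is $C^2$-close to this weighted criterion on fixed balls around the selected fits, uniformly in $N$. It therefore has a strict local minimum near each of them, with the same marked signs. Since the minimizing $D_i$ are unique, these points give strict local maxima of (6). □

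### A.7 Proof of Corollary 2

*Proof.* Multiplying $V_i$ by a positive number does not affect (4). By Lemma 1, all $2^r$ networks generate one distribution, with the same $\mu_i$. Since $\|B^s\|<1$, the vector $a_i=(I-B^s)\mu_i$ is positive. The pathway effects therefore have signs $s$.

Any fixed sign vector differs from a uniformly chosen $s$ in $r/2$ coordinates on average. Averaging over the common distribution of the data proves the first claim. For a confidence set $\mathcal C$,

$$\mathbb E|\mathcal C|=\sum_s\mathbb P(s\in\mathcal C)\ge(1-\alpha)2^r.$$

□
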